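\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]

\def\cN{\mathcal{N}}
\def\cF{\mathcal{F}}
\def\R{\mathbb{R}}

\title[Entropy based predictor-corrector algorithm]{A Short Complexity Proof for the Entropy based Predictor-Corrector Algorithm in Linear Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Karimi, Luo and Tun\c{c}el proved that the Mizuno--Todd--Ye algorithm keeps its $O(\sqrt n\ln(1/\epsilon))$ iteration bound when its predictor is replaced by a search direction based on primal-dual entropy. We give a short, self-contained proof of this theorem, for the same algorithm and the same neighborhoods. The proof needs only two facts about the entropy term: it does not change the duality gap, and its entries are bounded by a constant. One elementary estimate of a Newton step then handles both the predictor and the corrector. The guaranteed step length improves from $1/(50\sqrt n)$ to $1/(6\sqrt n)$. The same estimate also gives short proofs of their two bounds for a wide neighborhood.
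\end{abstract}

\maketitle

\section{Introduction}

A primal-dual path-following algorithm is specified by a search direction and by a neighborhood of the central path. Its complexity depends on how far one can move along the direction without leaving the neighborhood. This paper concerns that question for directions derived from the entropy function.

Let $A\in\R^{m\times n}$ have rank $m$, let $b\in\R^m$ and $c\in\R^n$, and consider the pair of linear programs
\[
\begin{array}{lll}
\text{(P)} & \text{minimize } c^\top x & \text{subject to } Ax=b,\ x\ge0,\\[2pt]
\text{(D)} & \text{maximize } b^\top y & \text{subject to } A^\top y+s=c,\ s\ge0.
\end{array}
\]
We write $\cF$ for the set of pairs $(x,s)$ that are feasible for some $y$, and $\cF_+$ for those with $x>0$ and $s>0$. The duality gap of such a pair is $x^\top s$, and the pair is an \emph{$\epsilon$-solution} if $x^\top s\le\epsilon$. The vector of ones is $e$, the Euclidean norm is $\|\cdot\|$, and $X,S,U,V$ are the diagonal matrices of vectors $x,s,u,v$. For $(x,s)\in\cF_+$, put
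\[
\mu:=\frac{x^\top s}{n},\qquad u:=\frac{Xs}{\mu},\qquad\text{so that } e^\top u=n.
\]
The central path is the set where $u=e$. For $\beta\in(0,1)$, its narrow and wide neighborhoods are
\begin{align*}
\cN_2(\beta)&:=\{(x,s)\in\cF_+:\ \|u-e\|\le\beta\},\\
\cN_\infty^-(\beta)&:=\{(x,s)\in\cF_+:\ u\ge(1-\beta)e\}.
\end{align*}

Every search direction in this paper solves, for some $r\in\R^n$, the Newton system
\begin{equation}\label{newton}
Ad_x=0,\qquad A^\top d_y+d_s=0,\qquad Sd_x+Xd_s=\mu r.
\end{equation}
Since $AXS^{-1}A^\top$ is positive definite, the solution exists, is unique, and is linear in $r$. The first two equations give $d_x^\top d_s=0$. The classical choices are $r=-u$ (affine scaling) and $r=e-u$ (centering). The \emph{entropy based direction} with parameter $\eta\ge0$ is given by
\begin{equation}\label{entropy}
r=-u+\eta Uh,\qquad h_j:=\delta-\ln u_j,\qquad \delta:=\frac1n\sum_{i=1}^n u_i\ln u_i.
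\end{equation}

The case $\eta=1$ is due to Tun\c{c}el and Todd \cite{TT}, and certain values $\eta>1$ were considered by Zhang and Li \cite{ZL}. The whole family was introduced in the thesis of Luo \cite{Luo} and in the paper of Karimi, Luo and Tun\c{c}el \cite{KLT}. These directions come from taking logarithms in the central path equations before linearizing. For full-Newton step methods built on classes of other transformations, see \cite{IRT,LY}.

The main theorem of \cite{KLT}, Theorem 3.1 there, gives the bound $O(\sqrt n\ln(1/\epsilon))$ for the algorithm of Mizuno, Todd and Ye \cite{MTY} with predictor \eqref{entropy} and $\eta=1$. Its proof is the closest work to ours, and we know of no later simplification. That proof expands the squared distance to the central path into a quartic inequality in the step length, and bounds the coefficients \cite[Lemmas 3.1 and 3.2]{KLT}. These bounds rely on comparisons among $\delta$, $\|u-e\|^2$, $\sum u_j^2\ln u_j$ and $\sum u_j^2\ln^2u_j$, obtained in part by solving four auxiliary optimization problems \cite[Lemmas 2.3 and 2.5]{KLT}.

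We show that the quartic and all of these comparisons can be dropped. They express that the entropy term is small near the central path. However, the step we want has length of order $1/\sqrt n$, so we can afford an entropy term of norm $\sqrt n$. It is therefore enough to bound each entry of $h$ by a constant, and this is immediate because $\delta$ is an average of the numbers $\ln u_i$. After this observation, the classical triangle inequality argument for the affine scaling predictor (see \cite{MTY} and \cite[Chapter 5]{Wright}) applies.

Section \ref{sec:basic} contains the estimate of a Newton step, and Section \ref{sec:pc} proves the main theorem. These two sections use no result from the literature. Section \ref{sec:wide} is a supplement on the wide neighborhood, and Section \ref{sec:con} concludes. Appendix \ref{app:hsd} checks that the proofs apply to the homogeneous self-dual embedding of \cite{YTM}, which supplies a starting point.

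\section{Newton steps and their basic properties}\label{sec:basic}

If the products $x_js_j$ were linear functions, a full step along \eqref{newton} would move $Xs/\mu$ to the \emph{target} $u+r$. The following lemma bounds the error. Its ingredients are standard. The use of targets follows Mizuno \cite{Miz} and Jansen, Roos, Terlaky and Vial \cite{JRTV}, and \eqref{error} is a weaker form of the product estimate in \cite{Miz,MTY}.

\begin{lemma}\label{lem:step}
Let $(x,s)\in\cF_+$, let $(d_x,d_s)$ solve \eqref{newton}, and put $(x^+,s^+):=(x+d_x,s+d_s)$ and
\[
t:=u+r,\qquad \tau:=\frac{e^\top t}{n},\qquad \rho:=\frac12\sum_{j=1}^n\frac{r_j^2}{u_j}.
\]
Then $(x^+)^\top s^+=\tau\,x^\top s$. Moreover, if $\tau>0$ and $\beta\in(0,1)$, then
\begin{enumerate}
\item[(a)] $\min_j t_j-\rho\ge(1-\beta)\tau$ implies $(x^+,s^+)\in\cN_\infty^-(\beta)$;
\item[(b)] $\|t-\tau e\|+\rho\le\beta\tau$ implies $(x^+,s^+)\in\cN_2(\beta)$.
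\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xi_j:=(d_x)_j/x_j$, $\sigma_j:=(d_s)_j/s_j$ and $q_j:=u_j\xi_j\sigma_j$. By \eqref{newton}, we have $u_j(\xi_j+\sigma_j)=r_j$ and $e^\top q=d_x^\top d_s/\mu=0$. Hence
\[
x_j^+s_j^+/\mu=u_j(1+\xi_j)(1+\sigma_j)=t_j+q_j.
\]
Summing over $j$ gives the formula for the gap. For $\tau>0$, the new value of $u$ is thus $(t+q)/\tau$. Using $e^\top q=0$ once more, we get
\begin{equation}\label{error}
\|q\|\le\sum_j|q_j|\le\frac12\sum_ju_j(\xi_j^2+\sigma_j^2)=\frac12\sum_ju_j(\xi_j+\sigma_j)^2=\rho.
\end{equation}

(a) Both $t_j$ and $t_j+q_j$ are at least $(1-\beta)\tau>0$. The numbers $1+\xi_j$ and $1+\sigma_j$ then have positive product $(t_j+q_j)/u_j$ and positive sum $1+t_j/u_j$, so both are positive. Thus $(x^+,s^+)\in\cF_+$, and $(t+q)/\tau\ge(1-\beta)e$.

(b) The hypothesis implies that of (a), so $(x^+,s^+)\in\cF_+$. Also, $\|t+q-\tau e\|\le\|t-\tau e\|+\rho\le\beta\tau$.
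\end{proof}

For any search direction, write $(x(\alpha),s(\alpha)):=(x+\alpha d_x,s+\alpha d_s)$. This is the full step for the right-hand side $\alpha r$. The definition of $\delta$ gives $u^\top h=0$, as was noted in \cite{TT}. So for a step of length $\alpha$ along \eqref{entropy}, the quantities in Lemma \ref{lem:step} are
\begin{equation}\label{data}
t=(1-\alpha)u+\alpha\eta Uh,\qquad \tau=1-\alpha,\qquad \rho=\frac{\alpha^2}{2}\sum_ju_j(1-\eta h_j)^2.
\end{equation}

\section{Iteration complexity of the predictor-corrector algorithm}\label{sec:pc}

The following is Algorithm 3.1 of \cite{KLT}. It is written there in scaled variables, with $v:=X^{1/2}S^{1/2}e$ and right-hand sides $-v+Vh$ and $-v+\mu V^{-1}e$. Multiplying these by $V$ gives the vectors $\mu r$ used here.

\begin{algorithm}\label{alg:pc}
Input: $(x^{(0)},s^{(0)})\in\cN_2(\frac14)$ and $\epsilon>0$. Start from $(x^{(0)},s^{(0)})$ and repeat the following while $x^\top s>\epsilon$.
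\begin{itemize}
\item \textbf{Predictor.} Solve \eqref{newton} with $r=-u+Uh$. Move to $(x(\alpha^*),s(\alpha^*))$, where $\alpha^*$ is the largest $\alpha$ with $(x(\alpha),s(\alpha))\in\cN_2(\frac12)$.
\item \textbf{Corrector.} At the new point, solve \eqref{newton} with $r=e-u$, and move to $(x+d_x,s+d_s)$.
\end{itemize}
\end{algorithm}

To be precise, we take $\alpha^*$ to be the supremum of the admissible step lengths. It is finite because the gap is a strictly decreasing affine function of $\alpha$, and $(x(\alpha^*),s(\alpha^*))\in\cF$ because $\cF$ is closed. If the gap at this point is zero, the point is optimal and we stop. Otherwise, the inequality defining the neighborhood holds there by continuity. It makes every product $x_js_j$ positive, so the supremum is attained.

\begin{lemma}\label{lem:pred}
At every $(x,s)\in\cN_2(\frac14)$, the predictor step has $\alpha^*\ge\frac1{6\sqrt n}$.
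\end{lemma}

\begin{proof}
Each $u_i$ lies in $[\frac34,\frac54]$, and $\delta$ is a convex combination of the numbers $\ln u_i$. Therefore
\[
|h_j|\le\ln\tfrac54-\ln\tfrac34=\ln\tfrac53\le\tfrac23.
\]
In particular, $|u_jh_j|\le1$ and $(1-h_j)^2\le3$. Take $\eta=1$ and $\alpha=\frac1{6\sqrt n}$ in \eqref{data}. Then $t-\tau e=\tau(u-e)+\alpha Uh$ and $\tau\ge\frac56$, so
\[
\|t-\tau e\|+\rho\ \le\ \frac\tau4+\alpha\sqrt n+\frac32\alpha^2n\ =\ \frac\tau4+\frac5{24}\ \le\ \frac\tau2.
\]
By Lemma \ref{lem:step}(b), $(x(\alpha),s(\alpha))\in\cN_2(\frac12)$.
\end{proof}

The next lemma is due to Mizuno, Todd and Ye \cite{MTY}.

\begin{lemma}\label{lem:corr}
The corrector step maps $\cN_2(\frac12)$ into $\cN_2(\frac14)$ and preserves the duality gap.
\end{lemma}

\begin{proof}
Here $t=e$ and $\tau=1$. Since every $u_j\ge\frac12$, we have $\rho\le\|e-u\|^2\le\frac14$. Apply Lemma \ref{lem:step}.
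\end{proof}

From now on, $g_0:=(x^{(0)})^\top s^{(0)}$ is the initial gap, and we assume $\epsilon<g_0$. As in \cite{KLT}, the dependence on $g_0$ is suppressed in the $O(\cdot)$ notation.

\begin{theorem}\label{thm:main}
Algorithm \ref{alg:pc} stops at an $\epsilon$-solution after at most $\lceil6\sqrt n\,\ln(g_0/\epsilon)\rceil$ iterations. In particular, its iteration complexity is $O(\sqrt n\ln(1/\epsilon))$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:corr}, every iteration starts in $\cN_2(\frac14)$. By Lemma \ref{lem:step} and \eqref{data}, the predictor multiplies the gap by $1-\alpha^*$, and the corrector preserves it. By Lemma \ref{lem:pred}, the gap after $k$ iterations is therefore at most
\[
\Bigl(1-\frac1{6\sqrt n}\Bigr)^kg_0\le\exp\Bigl(-\frac{k}{6\sqrt n}\Bigr)g_0.
\]
This is at most $\epsilon$ once $k\ge6\sqrt n\ln(g_0/\epsilon)$.
\end{proof}

\section{Algorithms in the wide neighborhood}\label{sec:wide}

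Lemma \ref{lem:step}(a) also yields the other two iteration bounds of \cite{KLT}. They concern the following algorithm, which has no corrector. The step length is understood as in Section \ref{sec:pc}.

\begin{algorithm}\label{alg:wide}
Input: $(x^{(0)},s^{(0)})\in\cN_\infty^-(\frac12)$, $\epsilon>0$, and a rule for choosing $r$. While $x^\top s>\epsilon$, solve \eqref{newton} and move to $(x(\alpha^*),s(\alpha^*))$, where $\alpha^*$ is the largest $\alpha$ with $(x(\alpha),s(\alpha))\in\cN_\infty^-(\frac12)$.
\end{algorithm}

Theorem 4.1 of \cite{KLT} states the bound $O(n\ln(n)\ln(1/\epsilon))$ for $\eta=O(1)$, and its proof assumes $\eta\ge1$. The version below gives this bound for every fixed $\eta>0$, with explicit dependence on $\eta$.

\begin{theorem}\label{thm:wide1}
Let $\eta>0$ and $K:=1+2/\eta+\eta(1+\ln(2n))$. With the direction \eqref{entropy}, Algorithm \ref{alg:wide} stops after at most $\lceil nK\ln(g_0/\epsilon)\rceil$ iterations.
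\end{theorem}

For example, $\eta=1/\sqrt{\ln(2n)}$ gives $O(n\sqrt{\ln(2n)}\,\ln(1/\epsilon))$ iterations. The next statement is Theorem 4.2 of \cite{KLT}, with an explicit constant.

\begin{theorem}\label{thm:wide2}
Let $r_j:=-u_j+u_jh_j/(\delta+\ln2)$ if $u_j\le\frac34$, and $r_j:=-u_j$ otherwise. With this direction, Algorithm \ref{alg:wide} stops after at most $\lceil16\,n\ln(g_0/\epsilon)\rceil$ iterations.
\end{theorem}

Both proofs are in Appendix \ref{app:wide}.

\section{Conclusion}\label{sec:con}

We derived the iteration bound of Karimi, Luo and Tun\c{c}el from one estimate of a Newton step, applied once to the predictor and once to the corrector. The entropy entered only through the relations $u^\top h=0$ and $\|h\|_\infty\le\frac23$. Theorem \ref{thm:main} therefore holds for any rule that selects a vector $h$ with these two properties at each iteration. By the same token, this worst-case argument says nothing about which choice of $h$ performs best in practice.

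\appendix

\section{Starting from the homogeneous self-dual embedding}\label{app:hsd}

Our proofs use only two properties of the linear constraints: the Newton system has a unique solution for every $r$, and this solution satisfies $d_x^\top d_s=0$. We verify both for the embedding of Ye, Todd and Mizuno \cite{YTM}.

Let $\bar b:=b-Ae$, $\bar c:=c-e$ and $\bar z:=c^\top e+1$. The embedding minimizes $(n+1)\theta$ over free variables $y,\theta$ and nonnegative vectors $\tilde x=(x,x_{n+1})$ and $\tilde s=(s,s_{n+1})$, subject to
\begin{equation}\label{hsd}
\begin{bmatrix}
0&A&-b&\bar b\\
-A^\top&0&c&-\bar c\\
b^\top&-c^\top&0&\bar z\\
-\bar b^\top&\bar c^\top&-\bar z&0
\end{bmatrix}
\begin{bmatrix}y\\x\\x_{n+1}\\\theta\end{bmatrix}
=\begin{bmatrix}0\\s\\s_{n+1}\\-(n+1)\end{bmatrix}.
\end{equation}
Its Newton system is square. It consists of the homogeneous form of \eqref{hsd} and the equation $\tilde Sd_{\tilde x}+\tilde Xd_{\tilde s}=\mu r$.

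The matrix in \eqref{hsd} is skew-symmetric. Hence every solution of the homogeneous form has $d_{\tilde x}^\top d_{\tilde s}=0$, and every solution of \eqref{hsd} has $(n+1)\theta=\tilde x^\top\tilde s$. Thus $(\tilde x,\tilde s)$ determines $\theta$, and then also $y$, since $A$ has rank $m$. If $r=0$, then \eqref{error} gives $\sum_ju_j(\xi_j^2+\sigma_j^2)=0$. So $d_{\tilde x}=d_{\tilde s}=0$, and the whole direction vanishes. The Newton system is therefore nonsingular.

The point $y=0$, $\theta=1$, $\tilde x=\tilde s=e$ satisfies \eqref{hsd} and lies on the central path. From this point, all three theorems hold with $n+1$ in place of $n$ and with $g_0=n+1$. No feasibility assumption on (P) or (D) is needed.

\section{Proofs for the wide neighborhood}\label{app:wide}

For $(x,s)\in\cN_\infty^-(\frac12)$, we measure $u_j$ from the boundary of the neighborhood:
\[
p_j:=u_j-\tfrac12\ge0,\qquad \ell_j:=\ln(2u_j),\qquad \lambda:=\delta+\ln2=\frac1n\sum_ju_j\ell_j.
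\]
Put $L:=\ln(2n)$. Summing $u_j\ln u_j\ge u_j-1$ shows that $\delta\ge0$. Together with $u_j\le n$ and $\ln(1+2p_j)\le2p_j$, this gives
\begin{equation}\label{shift}
h_j=\lambda-\ell_j,\qquad \lambda\ge\ln2>\tfrac12,\qquad 0\le\ell_j\le\min\{L,2p_j\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:wide1}]
Take $\alpha:=1/(nK)<1$ in \eqref{data}. By \eqref{shift}, $u_j\ell_j=p_j\ell_j+\ell_j/2\le(L+1)p_j$, so $u_jh_j\ge\lambda/2-(L+1)p_j$. Since $\alpha(1+\eta(L+1))\le1$, we obtain
\[
t_j-\frac\tau2=(1-\alpha)p_j+\alpha\eta u_jh_j\ge\frac{\alpha\eta\lambda}{2}.
\]
Next, $\sum_ju_jh_j^2=\sum_ju_j\ell_j^2-n\lambda^2\le nL\lambda$; this inequality plays the role of \cite[Lemma 2.6]{KLT}. Using $u^\top h=0$, $1\le2\lambda$ and $2+\eta^2L\le\eta K$, we get
\[
\rho=\frac{\alpha^2}2\Bigl(n+\eta^2\sum_ju_jh_j^2\Bigr)\le\frac{\alpha^2n\lambda}{2}\,(2+\eta^2L)\le\frac{\alpha\eta\lambda}2.
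\]
By Lemma \ref{lem:step}(a), $\alpha^*\ge\alpha$. Each iteration thus multiplies the gap by at most $1-1/(nK)$, and the bound follows as in Theorem \ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wide2}]
Let $z:=-r$, so that $z_j=u_j\ell_j/\lambda$ if $u_j\le\frac34$, and $z_j=u_j$ otherwise. We claim that
\[
0\le z_j\le u_j,\qquad z_j\le3p_j,\qquad e^\top z\ge n/4.
\]
If $u_j\le\frac34$, then $\ell_j\le\ln\frac32\le\lambda$, and \eqref{shift} gives $z_j\le\frac34\cdot2p_j\cdot2=3p_j$. If $u_j>\frac34$, then $u_j\le3p_j$. The last inequality holds because the entries $u_j\le\frac34$ sum to at most $3n/4$.

Apply Lemma \ref{lem:step} to the right-hand side $-\alpha z$, with $\alpha:=1/(4n)$. Then
\[
t_j\ge u_j-3\alpha p_j\ge\frac12,\qquad \frac12\le\tau\le1-\frac\alpha4,\qquad \rho\le\frac{\alpha^2n}2=\frac\alpha8.
\]
Hence $\min_jt_j-\rho\ge\tau/2$, and part (a) gives $\alpha^*\ge\alpha$. Each iteration multiplies the gap by $1-\alpha^*e^\top z/n\le1-1/(16n)$, and the bound follows.
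\end{proof}

\end{document}
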